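\documentclass[12pt,runningheads]{llncs}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\myx}{\bs{x}}
\newcommand{\myy}{\bs{y}}
\newcommand{\myz}{\bs{z}}
\newcommand{\myu}{\bs{u}}
\newcommand{\myv}{\bs{v}}
\newcommand{\myw}{\bs{w}}
\newcommand{\conf}{\leftrightarrow}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacklozenge$}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{On the Plotkin Point of Codes Correcting Adjacent Transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Plotkin Point for Adjacent Transpositions}
\institute{}
\maketitle

\begin{abstract}
Let $R_q^\star(\tau)$ be the optimal rate of $q$-ary codes correcting $\tau n$ pairwise disjoint adjacent transpositions.
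We ask whether this rate keeps decreasing all the way to $\tau=\frac12$, where it equals the zero-error capacity, and prove that it does not.
For every $q\geqslant2$ we have $R_q^\star(\tau)=R_q^\star(1/2)$ on the whole interval $\frac12-\frac1{50q^5}\leqslant\tau\leqslant\frac12$, although the common value is not known for any $q$.
On this interval the optimal cardinalities agree up to a factor $1+2^{-\Omega(n)}$, and every optimal code becomes a zero-error code once an exponentially small fraction of its words is removed.
Using known computer-certified constructions, we extend these statements to $\tau\geqslant0.31$ for $q=2$, to $\tau\geqslant0.47$ for $q=3$, and to $\tau\geqslant0.497$ for $q=4$.
The main tool is a pattern theorem for zero-error codes.
It implies that, on the interval in question, almost no word of an optimal code admits more than $\tau n$ disjoint transpositions of unequal symbols.
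For $\tau<\frac12-\frac{17}{q}$ we show that almost every word of an optimal code does.
The exact point at which the rate becomes constant is left open.

\keywords{adjacent transposition \and zero-error capacity \and Plotkin point \and permutation channel \and pattern theorem\\\\
{\bf MSC 2020:} 94B25, 94B50, 94B65, 68P30, 68R05}
\end{abstract}

\section{Introduction and preliminaries}
\label{sec:intro}

Neighboring symbols may change places when packets overtake one another or when a recorded peak drifts.
A basic worst-case model of such effects lets the channel swap pairwise disjoint pairs of adjacent symbols \cite{langberg}.
Kova\v{c}evi\'{c}, Kiah, and Goyal \cite{kkg} bounded the largest rate $R_q^\star(\tau)$ of codes that withstand $\tau n$ of these swaps.
The curve $R_q^\star(\tau)$ starts at $\log_2q$ and ends, at $\tau=\frac12$, in the zero-error capacity, which is positive.
Their upper bound becomes horizontal before the endpoint.
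They note that this is a feature of their estimate and make no such claim about the curve itself.

The present paper asks whether the curve itself becomes horizontal.
In other words, is there a fraction $\tau<\frac12$ such that protection against $\tau n$ transpositions already costs as much as protection against all of them?
We show that there is one for every alphabet.
Since the zero-error capacity is unknown, the proof cannot proceed by matching two explicit bounds.
It compares optimal codes of different lengths instead.

The rest of this section fixes the model and reduces the question to an estimate for codes made of what we call heavy strings.
Section~\ref{sec:prop} establishes a pattern theorem: a zero-error code that avoids runs at many prescribed places is exponentially far from optimal.
Section~\ref{sec:main} contains the main results.
Theorem~\ref{thm:main} proves that $R_q^\star(\tau)$ is constant for $\tau\geqslant\frac12-\frac1{50q^5}$ and every $q\geqslant2$, in a form that also controls the cardinality and structure of optimal codes.
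Theorem~\ref{thm:small} enlarges this interval for $q=2,3,4$ with the help of known constructions; in the binary case it becomes $[0.31,0.5]$.
Section~\ref{sec:large} shows that the structural property behind these theorems fails for $\tau<\frac12-\frac{17}q$.
Open problems are collected in Section~\ref{sec:conclusion}.

\subsection{Model description and basic definitions}
\label{sec:model}

We follow the terminology of \cite{kkg}.
Fix $q\geqslant2$ and consider strings $\myx=x_1\ldots x_n\in\Z_q^n$.
A \emph{location} is an index $i\in\{1,\ldots,n-1\}$; it stands for the pair of positions $i,i+1$.
A set $K$ of locations is \emph{admissible} if it contains no two consecutive integers.
In that case $\sigma_K\myx$ is the string obtained by swapping $x_i$ with $x_{i+1}$ for every $i\in K$.
We call $\sigma_K\myx$ an \emph{output} of $\myx$ and put
\begin{align}
 B(\myx;t)\defeq\{\sigma_K\myx\colon K\text{ admissible},\ |K|\leqslant t\}.
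\end{align}
A code \emph{corrects $t$ transpositions} if the sets $B(\myx;t)$ of its words are pairwise disjoint.
Write $M_q^\star(n;t)$ for the largest cardinality of such a code in $\Z_q^n$, call the codes attaining it \emph{optimal}, and let
\begin{align}
 R_q^\star(\tau)\defeq\limsup_{n\to\infty}\frac1n\log_2M_q^\star(n;\lfloor\tau n\rfloor),
 \qquad 0\leqslant\tau\leqslant\tfrac12 .
\end{align}

Two strings are \emph{confusable}, written $\myx\conf\myy$, if they have a common output.
In particular $\myx\conf\myx$.
A \emph{zero-error code} is a set in which no two distinct strings are confusable.
We abbreviate
\begin{align}
 Z(n)\defeq M_q^\star(n;\lfloor n/2\rfloor),\qquad \Lambda\defeq2^{R_q^\star(1/2)},
\end{align}
with $Z(0)=1$.
Thus $Z(n)$ is the size of a largest zero-error code, and $\log_2\Lambda$ is the zero-error capacity.

Following \cite{cullina}, we define the \emph{Plotkin point} of the model as
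\begin{align}
 \tau_q^\star\defeq\inf\big\{\tau\in[0,\tfrac12]\colon R_q^\star(\tau)=R_q^\star(1/2)\big\}.
\end{align}
The question is whether $\tau_q^\star<\frac12$.
It cannot be settled by comparing the two requirements code by code: by \cite[Propositions~1 and~3]{kkg}, for every $t<\lfloor n/2\rfloor$ there is a code that corrects $t$ transpositions and is not zero-error.

\subsection{Light and heavy strings}
\label{sec:heavy}

A location $i$ is a \emph{repeat} of $\myx$ if $x_i=x_{i+1}$.
An admissible set is \emph{effective} for $\myx$ if it contains no repeat of $\myx$.
Every output of $\myx$ is produced by an effective set.
Let $\nu(\myx)$ be the largest size of an effective set for $\myx$.
We call $\myx$ \emph{$t$-light} if $\nu(\myx)\leqslant t$, and \emph{$t$-heavy} otherwise.

If $\myx$ is $t$-light, then $B(\myx;t)$ contains all outputs of $\myx$.
The $t$-light words of a code correcting $t$ transpositions therefore form a zero-error code.
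Let $W_q(n;t)$ be the largest cardinality of a code in $\Z_q^n$ that corrects $t$ transpositions and has only $t$-heavy words (zero if there is none).
Then $W_q(n;t)$ is nonincreasing in $t$, and
\begin{align}
\label{eq:sandwich}
 Z(n)\leqslant M_q^\star(n;t)\leqslant Z(n)+W_q(n;t).
\end{align}
Our task is to show that $W_q(n;t)$ is much smaller than $Z(n)$ when $t/n$ is close to $\frac12$.

Counting heavy strings is not enough for this.
For even $n$ there are $(q(q-1))^{n/2}$ strings with $\nu(\myx)=n/2$.
When $q\geqslant3$, this is exponentially more than $Z(n)$, by \eqref{eq:cover} below.

\subsection{Prior work}
\label{sec:prior}

The zero-error problem was introduced by Langberg, Schwartz, and Yaakobi \cite{langberg}.
By covering the strings of length three, they proved
\begin{align}
\label{eq:cover}
 \Lambda^3\leqslant q+2\binom q2+2\binom q3=\frac{q(q^2+2)}3 .
\end{align}
The two-class construction of Chee et al.\ \cite{chee} gives
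\begin{align}
\label{eq:chee}
 \Lambda\geqslant\sqrt{\lfloor q/2\rfloor\lceil q/2\rceil}\geqslant\frac{\sqrt2}{3}\,q .
\end{align}
For small alphabets, computer-certified block-concatenation codes yield
\begin{align}
\label{eq:known}
 R_2^\star(1/2)>0.6536,\qquad R_3^\star(1/2)>1.0742,\qquad R_4^\star(1/2)>1.3462 .
\end{align}
These are due, respectively, to \cite[Section~4]{bz1}, \cite[Theorem~10]{bz2}, and \cite[Theorem~2]{kkg}.
Further bounds appear in \cite{bz2}.
For $0<\tau<\frac12$, the closest work is \cite{kkg}, which proves a Gilbert--Varshamov bound and a run-based upper bound.
These bounds do not meet, and we know of no earlier result showing that $R_q^\star$ takes the same value at two different points.

For substitutions, the analogous statement is Plotkin's theorem \cite{plotkin}.
Cullina, Dalai, and Polyanskiy \cite{cullina} studied the corresponding question for memoryless channels described by a graph; see also \cite{dalai}.
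They located the Plotkin point of vertex- and edge-transitive graphs whose independence number equals the Lov\'asz number.
In those cases the zero-error capacity is known.

Several ideas used below have earlier sources.
Showing that objects which avoid a local pattern are exponentially rare, by inserting the pattern in many ways, goes back to Kesten \cite{kesten}; see also \cite{madras}.
The additional difficulty here is that the modified strings must remain distinguishable after transmission.
Lemmas~\ref{lem:cut} and~\ref{lem:growth} are variants of the cancellation and padding arguments of \cite[Lemma~2 and Section~5]{bz1}.
Section~\ref{sec:small} refines the length-three cover of \cite{langberg} and the pairing argument that \cite{bz1} uses for error detection.
Effective sets and the prefix sums of Section~\ref{sec:large} are taken from \cite{kkg}.

\subsection{Notation and conventions}

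We write $a^k$ for the string of $k$ copies of the symbol $a$, and $H$ for the binary entropy function.
Rates are in bits per symbol.
The alphabet size is fixed as $n\to\infty$, and implied constants may depend on every parameter other than $n$.

\section{Properties of confusable strings and zero-error codes}
\label{sec:prop}

We start with two observations.
First, suppose that $\sigma_K\myx=\sigma_L\myy$.
Each symbol moves by at most one position on each side, so
\begin{align}
\label{eq:local}
 \text{every $x_i$ equals some $y_j$ with $|i-j|\leqslant2$.}
\end{align}
Second, as in the proof of \cite[Proposition~3]{kkg}, a location lying in both $K$ and $L$ can be removed from both without destroying the equality.
Repeats can be removed as well.
After passing to subsets we may thus assume that $K$ and $L$ are \emph{disjoint and effective} for $\myx$ and $\myy$, respectively.

\begin{lemma}
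\label{lem:greedy}
Every $\myx\in\Z_q^n$ can be written as $\myx=\myw_1\cdots\myw_\ell\,\myw_0$, where each of $\myw_1,\ldots,\myw_\ell$ has the form $a^eb$ with $e\geqslant1$ and $a\neq b$, and $\myw_0$ is constant or empty.
Moreover, $\ell=\nu(\myx)$, and $\myx$ has at least $n-1-2\nu(\myx)$ repeats.
\end{lemma}
\begin{proof}
Read $\myx$ from the left, and close the current factor at the first symbol that differs from its initial symbol.
Let $i_j$ be the location of the last two symbols of $\myw_j$, for $1\leqslant j\leqslant\ell$.
The set $\{i_1,\ldots,i_\ell\}$ is effective.
Every location that is not a repeat lies in one of the $\ell$ sets $\{i_j,i_j+1\}$, and an admissible set meets each of these at most once.
Both assertions follow.
\qed
\end{proof}

The next lemma says that long runs in matching positions separate what lies to their left from what lies to their right.

\begin{lemma}
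\label{lem:cut}
Let $k\geqslant3$, let $\myu,\myu'$ have the same length, and suppose that $\myu\,a^k\myv\conf\myu'\,b^k\myv'$.
Then $a=b$, $\myu\conf\myu'$, and $\myv\conf\myv'$.
\end{lemma}
\begin{proof}
Let $p$ be the length of $\myu$, and let effective sets $K,L$ produce a common output $\myz$.
Neither set contains any of the locations $p+1,\ldots,p+k-1$.
Position $p+2$ is therefore untouched, which gives $a=z_{p+2}=b$.
In addition, $z_1\ldots z_{p+1}$ is a common output of $\myu a$ and $\myu'a$.

Delete the last occurrence of $a$ from $z_1\ldots z_{p+1}$.
If $p\notin K$, the deleted symbol is $z_{p+1}$.
If $p\in K$, then $z_pz_{p+1}=a\,u_p$ with $u_p\neq a$, and the deleted symbol is $z_p$.
In both cases what remains is $\sigma_{K\cap[1,p-1]}\myu$.
By the same argument it is also an output of $\myu'$, so $\myu\conf\myu'$.
Reversing all strings gives $\myv\conf\myv'$.
\qed
\end{proof}

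\begin{lemma}
\label{lem:growth}
We have $Z(n)\leqslant\Lambda^{n+3}$ for all $n\geqslant0$, and $Z(n)^{1/n}\to\Lambda$ as $n\to\infty$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cut}, the strings $\myu\,0^3\myv$ form a zero-error code when $\myu$ and $\myv$ range over zero-error codes.
Hence $Z(m+n+3)\geqslant Z(m)Z(n)$, which means that the sequence $Z(n-3)$, $n\geqslant3$, is supermultiplicative.
By Fekete's lemma, $Z(n-3)^{1/n}$ converges to its supremum.
The limit is $\Lambda$ by definition.
\qed
\end{proof}

We can now prove the pattern theorem.
Its strength is that the loss is measured against the true value of $\Lambda$, whatever that value may be.

\begin{proposition}
\label{prop:pattern}
Let $k\geqslant2$, and let $I\subseteq\{3,\ldots,n-k+1\}$ consist of $m$ integers, any two of which differ by at least $k+2$.
Let $\C\subseteq\Z_q^n$ be a zero-error code such that $x_i\ldots x_{i+k-1}$ is nonconstant for all $\myx\in\C$ and $i\in I$.
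Then
\begin{align}
\label{eq:pattern}
 |\C|\leqslant(m+1)\,\Lambda^{n+3}\big(1+q\Lambda^{-k-4}\big)^{-m}.
\end{align}
\end{proposition}
\begin{proof}
Fix $j\in\{0,\ldots,m\}$.
For $\myx\in\C$, a $j$-element set $S\subseteq I$, and $\bs a\in\Z_q^S$, form the string $E(\myx,S,\bs a)$ by inserting the \emph{marker} $(a_i)^{k+4}$ immediately before $x_{i-2}$, for every $i\in S$.
This string has length $n+j(k+4)$.
We claim that
\begin{align}
\label{eq:claim}
 E(\myx,S,\bs a)\conf E(\myy,T,\bs b)\quad\Longrightarrow\quad(\myx,S,\bs a)=(\myy,T,\bs b).
\end{align}

Suppose first that $S\neq T$.
Let $i$ be the least element of their symmetric difference, say $i\in T\setminus S$.
The markers indexed by elements smaller than $i$ have the same total length $h$ in both strings.
In $E(\myy,T,\bs b)$, the marker indexed by $i$ occupies the positions $h+i-2,\ldots,h+i+k+1$.
By \eqref{eq:local}, the string $E(\myx,S,\bs a)$ is then constant on the positions $h+i,\ldots,h+i+k-1$.

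On the other hand, $i\notin S$, and any $i'\in S$ with $i'>i$ satisfies $i'-2\geqslant i+k$.
All later markers of $E(\myx,S,\bs a)$ thus come after $x_{i+k-1}$.
So the positions just named hold $x_i\ldots x_{i+k-1}$, which is nonconstant.
This contradiction shows that $S=T$.

The markers now occupy the same positions in both strings.
Applying Lemma~\ref{lem:cut} to them from left to right, we find that $\bs a=\bs b$ and that the corresponding pieces into which they cut $\myx$ and $\myy$ are confusable.
Concatenating common outputs of the pieces gives $\myx\conf\myy$, and hence $\myx=\myy$.
This proves \eqref{eq:claim}.

The strings $E(\myx,S,\bs a)$ are therefore distinct and form a zero-error code.
By Lemma~\ref{lem:growth},
\begin{align}
 |\C|\binom mj q^j\leqslant\Lambda^{n+3+j(k+4)} .
\end{align}
Divide by $\Lambda^{j(k+4)}$ and sum over $j=0,\ldots,m$ to obtain \eqref{eq:pattern}.
\qed
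\end{proof}

\begin{remark}[Run-length constraints]
\textnormal{
Suppose that runs of length $k$ or more are forbidden everywhere, as is common in DNA storage.
We may then take $m=n/(k+2)-O(1)$.
The rate of zero-error codes under this constraint is thus at most
$R_q^\star(1/2)-\frac1{k+2}\log_2(1+q\Lambda^{-k-4})$.
Every finite run-length limit strictly lowers the zero-error capacity.
\myqed}
\end{remark}

\section{Codes correcting $t=\tau n$ transpositions for large $\tau$}
\label{sec:main}

Throughout this section and the next we write $\eta\defeq1-2\tau$.

\subsection{Arbitrary alphabets}
\label{sec:general}

When $\eta$ is small, a heavy string is almost entirely covered by disjoint pairs of unequal symbols.
Over long stretches, all its repeats must then have the same parity.
This lets us apply Proposition~\ref{prop:pattern} with $k=2$ at locations of the other parity.

\begin{proposition}
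\label{prop:heavy}
Let $q\geqslant2$, $\tau\in(0,\frac12)$, and let $w\geqslant1$ be an integer such that
$\delta\defeq\frac{1-\eta}{4w+1}-\eta>0$.
Then
\begin{align}
\label{eq:heavy}
 \limsup_{n\to\infty}\frac1n\ln\frac{W_q(n;\lfloor\tau n\rfloor)}{\Lambda^n}
 \leqslant\eta\ln\frac q\Lambda+\frac{\ln3}{4w+1}-w\delta\ln\big(1+q\Lambda^{-6}\big).
\end{align}
\end{proposition}
\begin{proof}
Put $t=\lfloor\tau n\rfloor$, and let $\C$ be a code of $t$-heavy words that corrects $t$ transpositions.
For each $\myx\in\C$ fix an effective set $K(\myx)$ of size $t+1$.
Its pairs leave $n-2t-2<\eta n$ positions uncovered.

Among the first $2t$ positions, mark off $N=\lfloor2t/(4w+1)\rfloor$ consecutive windows of length $4w+1$.
Let $N'=N-\lfloor\eta n\rfloor=\delta n+O(1)$, which is positive for large $n$.
At least $N'$ windows are completely covered by the pairs of $K(\myx)$.

Let $\{p+1,\ldots,p+4w+1\}$ be such a window.
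If position $p+1$ is paired with $p+2$, then $p+3$ must be paired with $p+4$, and so on.
If it is paired with $p$, then $p+2$ must be paired with $p+3$, and so on.
Consequently, $K(\myx)$ contains one of the two $w$-element sets
\begin{align}
 I_p^0=\{p+3,p+7,\ldots,p+4w-1\},\qquad I_p^1=\{p+4,p+8,\ldots,p+4w\}.
\end{align}
Choose exactly $N'$ completely covered windows.
Give each of them the label $\varepsilon\in\{0,1\}$ for which $I_p^\varepsilon\subseteq K(\myx)$, and give the other windows the label $*$.

Partition $\C$ according to the sequence of labels and the last $n-2t$ symbols.
There are at most $3^Nq^{n-2t}$ classes.
Fix one of them.
Its words have distinct prefixes of length $2t$, and these prefixes form a zero-error code.
Indeed, a common output of two prefixes uses at most $t$ transpositions on each side.
Appending the common suffix would give a string in $B(\myx;t)\cap B(\myy;t)$ for two distinct codewords $\myx,\myy$.

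Let $I$ be the union of the sets $I_p^\varepsilon$ specified by the labels of this class.
It has $m=wN'$ elements, all in $\{3,\ldots,2t-1\}$, and any two of them differ by at least $4$.
No element of $I$ is a repeat of any word in the class.
We may therefore apply Proposition~\ref{prop:pattern} to the prefixes, with $k=2$.
Summing over the classes,
\begin{align}
 |\C|\leqslant3^Nq^{n-2t}\,(m+1)\,\Lambda^{2t+3}\big(1+q\Lambda^{-6}\big)^{-m}.
\end{align}
Since $N\leqslant n/(4w+1)$, $n-2t=\eta n+O(1)$, and $m=w\delta n+O(1)$, this implies \eqref{eq:heavy}.
\qed
\end{proof}

\begin{theorem}
\label{thm:main}
Let $q\geqslant2$ and $\tau_0=\frac12-\frac1{50q^5}$.
There is a constant $c=c(q)>0$ such that the following hold for all sufficiently large $n$ and all $t\geqslant\lfloor\tau_0n\rfloor$.
\begin{itemize}
\item[(a)] Every code in $\Z_q^n$ correcting $t$ transpositions has at most $2^{-cn}Z(n)$ words that are $t$-heavy. Its other words form a zero-error code.
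\item[(b)] $Z(n)\leqslant M_q^\star(n;t)\leqslant(1+2^{-cn})Z(n)$.
\end{itemize}
In particular, $R_q^\star(\tau)=R_q^\star(1/2)$ for every $\tau\in[\tau_0,\frac12]$, so that $\tau_q^\star\leqslant\tau_0$.
\end{theorem}
\begin{proof}
It suffices to show that
\begin{align}
\label{eq:goal}
 \limsup_{n\to\infty}\frac1n\log_2W_q(n;\lfloor\tau_0n\rfloor)<R_q^\star(1/2).
\end{align}
Indeed, $Z(n)=\Lambda^{n+o(n)}$ by Lemma~\ref{lem:growth}, and $W_q(n;t)$ is nonincreasing in $t$.
So \eqref{eq:goal} gives $W_q(n;t)\leqslant2^{-cn}Z(n)$ in the stated range, and all assertions follow from Section~\ref{sec:heavy}.

Apply Proposition~\ref{prop:heavy} with $\eta=1/(25q^5)$ and $w=3q^5$.
As $q^5\geqslant32$, we have
\begin{align}
 w\delta=\frac{w(1-\eta)}{4w+1}-\frac3{25}\geqslant\frac{96}{385}\cdot\frac{799}{800}-\frac3{25}>0.129 .
\end{align}
The trivial bound $\Lambda\leqslant q$ gives $\ln(1+q\Lambda^{-6})\geqslant\ln(1+q^{-5})\geqslant0.98\,q^{-5}$.
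By \eqref{eq:chee}, $\ln(q/\Lambda)\leqslant\ln(3/\sqrt2)<0.7521$.
The right-hand side of \eqref{eq:heavy} is therefore at most
\begin{align}
 \Big(\frac{0.7521}{25}+\frac{\ln3}{12}-0.129\cdot0.98\Big)q^{-5}<-0.004\,q^{-5}.
\end{align}
This proves \eqref{eq:goal}.
\qed
\end{proof}

An optimal code has at least $Z(n)$ words.
Part (a) thus says that it turns into a zero-error code after the removal of at most a fraction $2^{-cn}$ of its words.

\subsection{Alphabets of size two, three, and four}
\label{sec:small}

For small alphabets, we can bound $W_q$ explicitly and compare the result with \eqref{eq:known}.
In both propositions below we attach a \emph{signature} to each heavy string, count the signatures, and show that few codewords can share one.

\begin{proposition}
\label{prop:binary}
For every $\tau\in[\frac14,\frac12)$,
\begin{align}
\label{eq:binary}
 \limsup_{n\to\infty}\frac1n\log_2W_2(n;\lfloor\tau n\rfloor)\leqslant\frac{1+H(1-2\tau)}3 .
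\end{align}
\end{proposition}
\begin{proof}
Put $t=\lfloor\tau n\rfloor$ and let $\myx$ be $t$-heavy.
If $x_{i-1}=x_i=x_{i+1}$, then no effective set covers position $i$.
There are thus fewer than $\eta n$ such positions, and some residue class modulo $3$ contains at most $\eta n/3$ of them.
Choose such a class, and cut $\myx$ into the triples $x_{i-1}x_ix_{i+1}$ with $i$ in this class and $1<i<n$.
There are $m=n/3-O(1)$ triples, with $m\leqslant n/3$, and at most four symbols are left over.

The signature of $\myx$ consists of the chosen class, the leftover symbols, and the Hamming weights of the triples.
A constant triple has weight $0$ or $3$, and any other triple has weight $1$ or $2$.
Since $\eta\leqslant\frac12$, the number of signatures is at most
\begin{align}
 3\cdot2^4\cdot2^m\sum_{j\leqslant\eta n/3}\binom mj=2^{n(1+H(\eta))/3+o(n)}.
\end{align}

It remains to show that, for large $n$, at most two words of a code correcting $t$ transpositions share a signature.
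Identify the triples $\mathtt{100},\mathtt{010},\mathtt{001}$ with $-1,0,1$, and do the same for their complements.
Consecutive values then differ by one transposition.
Strings with a given signature become points of $\{-1,0,1\}^{m'}$, where $m'\leqslant n/3$ is the number of nonconstant triples.
For any three points, each coordinate contributes at most $4$ to the sum of the three pairwise $\ell_1$ distances.
Two of the points are therefore at distance $D\leqslant4n/9$.

We produce a common output of these two strings.
In each coordinate where they differ by $2$, move both to $0$.
In each coordinate where they differ by $1$, move one of them to the other, sharing these moves as evenly as possible.
Each string undergoes at most one transposition per triple, and at most $\lceil D/2\rceil\leqslant2n/9+1$ in total.
For large $n$ this is at most $t$, so the two strings cannot both be codewords.
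\qed
\end{proof}

\begin{proposition}
\label{prop:pairs}
Let $q\geqslant2$ and $\tau\in(\frac14,\frac12)$.
Suppose that $u\in(0,1)$ satisfies
$\theta\defeq\binom q2u^2\,\frac{1+u}{1-u}<1$.
Then
\begin{align}
\label{eq:pairs}
 \limsup_{n\to\infty}\frac1n\log_2W_q(n;\lfloor\tau n\rfloor)\leqslant\log_2\frac1u-\tau\log_2\frac1\theta .
\end{align}
\end{proposition}
\begin{proof}
Put $t=\lfloor\tau n\rfloor$, and factor a $t$-heavy string as in Lemma~\ref{lem:greedy}, so that $\ell>t$.
Its signature is the sequence $(\myw_1,\ldots,\myw_\ell,\myw_0)$, except that each $\myw_j$ of length two with $j\geqslant1$ is replaced by the unordered pair of its symbols.
Two strings with the same signature differ by $D\leqslant n/2$ disjoint transpositions.
They reach a common output with at most $\lceil D/2\rceil\leqslant t$ transpositions each, provided that $n$ is large.
Distinct codewords therefore have distinct signatures.

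Assign the weight $u^{s}$ to an entry of length $s$.
The possible entries with index $j\geqslant1$ have total weight
\begin{align}
 \binom q2u^2+q(q-1)\frac{u^3}{1-u}=\theta .
\end{align}
The possible entries $\myw_0$ have total weight $1+qu/(1-u)\leqslant q/(1-u)$.
Every signature of a string of length $n$ has weight $u^n$.
Hence the number of signatures with $\ell>t$ is at most
$u^{-n}\frac q{1-u}\sum_{\ell>t}\theta^\ell=O(u^{-n}\theta^{t})$.
\qed
\end{proof}

\begin{theorem}
\label{thm:small}
All conclusions of Theorem~\ref{thm:main} hold with $\tau_0=0.31$ for $q=2$, with $\tau_0=0.47$ for $q=3$, and with $\tau_0=0.497$ for $q=4$.
\end{theorem}
\begin{proof}
As before, we only need to verify \eqref{eq:goal}.
For $q=2$, the right-hand side of \eqref{eq:binary} is $(1+H(0.38))/3<0.6527$.
For $q=3$, take $u=1/16$, so that $\theta=17/1280$; the right-hand side of \eqref{eq:pairs} is less than $4-0.47\cdot6.234<1.071$.
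For $q=4$, take $u=1/128$, so that $\theta=387/1040384$; it is then less than $7-0.497\cdot11.392<1.339$.
Each of these numbers is below the corresponding bound in \eqref{eq:known}.
\qed
\end{proof}

\begin{remark}[Transfer of zero-error bounds]
\textnormal{
Every upper bound on the zero-error capacity, present or future, now holds on all of $[\tau_0,\frac12]$.
For example, $0.6536<R_2^\star(\tau)\leqslant\frac23$ for $\tau\geqslant0.31$, whereas the run-based bound of \cite[Theorem~3]{kkg} is about $0.82$ there.
Similarly, the bound $1.517214\ldots$ for $q=4$, which comes from \cite{bz2} and appears as an isolated point in \cite[Figure~1]{kkg}, holds for all $\tau\geqslant0.497$.
\myqed}
\end{remark}

\begin{remark}[The Plotkin point is bounded away from zero]
\label{rem:lower}
\textnormal{
If $B(\myx;t)$ meets $B(\myy;t)$, then $\myy=\sigma_L\sigma_K\myx$ for disjoint sets $K,L$ with $|K|+|L|\leqslant2t$.
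For a given $\myx$ there are at most $\sum_{j\leqslant2t}\binom{n-1}j2^j$ such strings $\myy$.
A greedy choice of codewords gives $R_q^\star(\tau)\geqslant\log_2q-H(2\tau)-2\tau$ for $\tau\leqslant\frac14$.
On the other hand, $R_q^\star(1/2)\leqslant\log_2q-\frac13$ by \eqref{eq:cover}.
Since $H(0.04)+0.04<\frac13$, we conclude that $\tau_q^\star\geqslant0.02$ for every $q$.
\myqed}
\end{remark}

\section{Heavy codewords over large alphabets}
\label{sec:large}

The interval in Theorem~\ref{thm:main} shrinks polynomially in $q$.
We now show that this is unavoidable for part (a) of that theorem.
The argument reverses the proof of Proposition~\ref{prop:pattern}: a zero-error code with too many repeats can be shortened by contracting some of them.
For this we need to forbid transpositions at given locations, at a price that does not depend on $q$.

\begin{lemma}
\label{lem:pin}
Let $\D\subseteq\Z_q^n$ and let $J$ be a set of locations.
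There is a subset $\D'\subseteq\D$ with $|\D'|\geqslant4^{-|J|}|\D|$ such that any confusable $\myx,\myy\in\D'$ satisfy $\sigma_K\myx=\sigma_L\myy$ for some admissible sets $K,L$ disjoint from $J$.
\end{lemma}
\begin{proof}
Working modulo $q$, put $\hat x_i=x_1+\cdots+x_i$ and $\check x_i=\hat x_i-x_i+x_{i+1}$.
Choose independent, uniformly random subsets $A_i\subseteq\Z_q$ for $i\in J$.
Keep $\myx\in\D$ if, for every $i\in J$, we have $\hat x_i\in A_i$, and also $\check x_i\notin A_i$ whenever $\check x_i\neq\hat x_i$.
Each string is kept with probability at least $4^{-|J|}$.
Hence some choice of the sets $A_i$ keeps a subset $\D'$ of the required size.

Let $\myx,\myy\in\D'$ be confusable, and write $\myz=\sigma_K\myx=\sigma_L\myy$ with $K,L$ disjoint and effective.
Suppose that $i\in K\cap J$.
Then $\hat z_i=\check x_i\neq\hat x_i$, so $\hat z_i\notin A_i$.
But $i\notin L$, so $\hat z_i=\hat y_i\in A_i$, a contradiction.
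Thus $K\cap J=\varnothing$, and $L\cap J=\varnothing$ by symmetry.
\qed
\end{proof}

\begin{theorem}
\label{thm:large}
Let $q\geqslant35$ and $0\leqslant\tau<\frac12-\frac{17}q$, and put $t=\lfloor\tau n\rfloor$.
There is a constant $c=c(q,\tau)>0$ such that, for all sufficiently large $n$, every code in $\Z_q^n$ correcting $t$ transpositions has at most $2^{-cn}Z(n)$ words that are $t$-light.
In particular, all but a fraction $2^{-cn}$ of the words of an optimal code are $t$-heavy.
\end{theorem}
\begin{proof}
By \eqref{eq:chee}, $\eta>34/q>16/\Lambda$.
Fix $\kappa>0$ with $\eta-3\kappa>16/\Lambda$, and put $j=\lfloor\kappa n\rfloor$.
Let $\C$ be the set of $t$-light words of the code.
It is a zero-error code, and by Lemma~\ref{lem:greedy} each of its words has at least $\eta n-1$ repeats.

Let $P$ be either the set of odd or the set of even locations, chosen so that at least half of the words of $\C$ have at least $r=(\eta n-1)/2$ repeats in $P$.
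Note that $|P|\leqslant n/2$.
For such a word, a uniformly random $j$-element subset of $P$ consists entirely of repeats with probability at least
\begin{align}
 \Big(\frac{r-j}{n/2}\Big)^{j}\geqslant(\eta-3\kappa)^j
\end{align}
when $n$ is large.
Hence there are a $j$-element set $S\subseteq P$ and a subcode $\C'\subseteq\C$ with $|\C'|\geqslant\frac12(\eta-3\kappa)^j|\C|$ such that every $i\in S$ is a repeat of every word of $\C'$.

The pairs $\{i,i+1\}$, $i\in S$, are disjoint.
Contract each of them to a single symbol.
This maps $\C'$ injectively onto a set $\D\subseteq\Z_q^{n-j}$, in which the contracted symbols occupy fixed positions $p_1,\ldots,p_j$.
Apply Lemma~\ref{lem:pin} to $\D$, taking for $J$ the at most $2j$ locations that involve one of these positions.
If two strings of the resulting set $\D'$ are confusable, they reach a common output without touching $p_1,\ldots,p_j$.
Doubling the symbols at those positions gives a common output of the corresponding words of $\C'$, so the two strings are equal.

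Thus $\D'$ is a zero-error code, and Lemma~\ref{lem:growth} gives $16^{-j}|\C'|\leqslant\Lambda^{n-j+3}$.
It follows that
\begin{align}
 |\C|\leqslant2\Lambda^{n+3}\Big(\frac{16}{(\eta-3\kappa)\Lambda}\Big)^{j}.
\end{align}
The base of the last factor is less than $1$, and $Z(n)=\Lambda^{n+o(n)}$.
This proves the first assertion.
The second follows because an optimal code has at least $Z(n)$ words.
\qed
\end{proof}

\begin{remark}[What Theorem~\ref{thm:large} does not say]
\textnormal{
By Theorems~\ref{thm:main} and~\ref{thm:large}, optimal codes pass from being almost entirely heavy to being almost entirely light between $\tau=\frac12-\frac{17}q$ and $\tau=\frac12-\frac1{50q^5}$.
This gives no lower bound on the Plotkin point $\tau_q^\star$.
The rate could become constant earlier for a different reason, as it does for substitutions.
\myqed}
\end{remark}

\section{Conclusion and further work}
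\label{sec:conclusion}

Over every alphabet, the optimal rate of codes correcting $\tau n$ disjoint adjacent transpositions reaches the zero-error capacity strictly before $\tau=\frac12$.
On the intervals identified in Theorems~\ref{thm:main} and~\ref{thm:small}, the two coding problems have asymptotically equal optimal cardinalities, and optimal codes for the first are essentially zero-error codes.
For the Plotkin point we have proved
\begin{align}
 0.02\leqslant\tau_q^\star\leqslant\frac12-\frac1{50q^5},\qquad
 \tau_2^\star\leqslant0.31,\quad\tau_3^\star\leqslant0.47,\quad\tau_4^\star\leqslant0.497 .
\end{align}

We have not determined $\tau_q^\star$ for any $q$.
The main open question is whether $\sup_q\tau_q^\star<\frac12$.
By Theorem~\ref{thm:large}, a positive answer cannot come from discarding heavy codewords.
It would also be of interest to close the gap between the orders $q^{-5}$ and $q^{-1}$ in Theorems~\ref{thm:main} and~\ref{thm:large}, and to decide whether $R_q^\star$ is strictly decreasing on $[0,\tau_q^\star]$.
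Finally, the same questions can be asked for channels that displace symbols by more than one position.

\end{document}
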